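# Satisficing: Some 'Pretty Short' Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Kumar and Siegel (2009) showed that satisficing with fixed aspirations can single out optimal behavior exactly in "well-matched" problems, and that it behaves sensibly in certain bandits and 2x2 games that are not well-matched. We give a simpler proof of this performance profile. A two-period recursion replaces a four-parameter maximization, and two short Markov chain arguments replace the machine solution of an eight-state chain. We also show, without the original inertia condition, that under a neutral start and blind search any number of arms are used in the order of their success rates at every positive date. The ranking of Nash outcomes in symmetric games with asynchronous adjustment is established, as in the original proof, for a common aspiration level. An example shows that it can fail otherwise.

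**KEYWORDS:** satisficing, bounded rationality, bandit problems, Markov chains

## I. Introduction

Simon's (1955, 1956) heuristic takes one sentence to state: keep an action while its payoffs are good enough, and search when they are not. It has generated a large literature (Artinger, Gigerenzer and Jacobs 2022). Yet some basic facts about its performance rest on calculations that a reader cannot easily check.

This paper gives a simpler proof of the main result of Bendor, Kumar and Siegel (2009; henceforth BKS). They label no single statement as their main theorem. Their central claim is a two-part performance profile, and we take all of it as our target. The first part identifies the problems in which satisficing can stabilize the desired actions and no others (their Propositions 1 and 1′). The second describes its sensible behavior in bandits and 2x2 games with unbounded payoffs (Propositions 2-4 and 8). Propositions 5-7 follow with little extra work, so we include them. We keep the original numbering.

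The savings come in three places.

- For Proposition 2(ii), BKS differentiate a closed form and maximize an expression over four parameters, separately for odd and even dates. We advance the process two periods at a time, after which every term has the right sign. The same device removes the inertia condition from Proposition 4.
- For Proposition 5, they solve a four-state chain by computer algebra. We solve one linear equation in one unknown.
- For Proposition 8, they solve an eight-state chain by computer algebra and compare the resulting polynomials. We need no solution for part (i), and only two ratios for part (ii).

The original proofs of Propositions 1, 1′, 3, 6 and 7 were already short, and ours mainly condense them. We use no result of BKS. Two hypotheses that their proofs use but their statements omit are made explicit: unbiased, connected search in Proposition 6, and a common aspiration level in Proposition 8(ii).

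We know of no other proofs of this set of results, but our tools have precedents. The two-armed linear recursion goes back to Robbins's (1952) analysis of staying with a winner, and Hoel and Sobel (1972) study a cyclic many-armed version of that rule. Proposition 3 reflects the standard relation between a chain and its sequence of jumps (Norris 1997). The return-time identity is Kac's (1947). Whitmeyer (2019) uses return times to prove monotonicity of stationary probabilities, which is the idea behind our proof of Proposition 8(i); Diaconis and Durrett (2001) also study changes to the transitions out of a single state. Du, Wu, Altrock and Wang (2014) apply detailed balance to aspiration dynamics in symmetric two-action games, as we do in Proposition 8(ii).

Section II sets out the model. Section III treats one agent with a fixed aspiration. Sections IV and V let the environment and the aspiration change. Section VI treats games, and Section VII concludes. The proofs are in the appendix.

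## II. General Assumptions

Time runs through $t=0,1,2,\ldots$. The following assumptions are maintained throughout.

- *Finiteness:* There are $n\ge1$ agents, each with $m\ge2$ actions. A *state* is a vector of actions.
- *Stationary Payoffs:* Except in Section IV, payoffs are drawn afresh each period from distributions that depend only on the state.
- *Unique Best Responses:* Each agent has exactly one best response to each vector of others' actions.

Except in Section V, agents satisfice as follows.

**(A1):** Agent $i$ has a fixed, real aspiration level $a^i$. She repeats her action after a payoff of at least $a^i$. After a lower payoff, called a *failure*, she searches for a new action with probability $\theta\in(0,1]$ and otherwise repeats it.

Let $f^i_x$ be agent $i$'s failure probability in state $x$. Let $\ell^i_x$ be her minimal payoff there, i.e., the infimum of the support, which may be $-\infty$. We drop the superscript when $n=1$. A state is *stable* if it is absorbing.

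The assumptions that BKS place on payoff distributions matter only through failure probabilities. Payoffs that are unbounded below make these probabilities positive. First-order stochastic dominance orders them. As in the original proofs, *strict* dominance means that the distribution functions are strictly ordered, so the better action fails strictly less often.

We use only these textbook facts (Norris 1997, chapter 1). A finite irreducible Markov chain has finite mean hitting times and visits every state infinitely often with probability one. It has a unique stationary distribution $\tilde p$, which is positive and gives the long-run frequencies. If some state can be repeated in consecutive periods, the distribution at date $t$ converges to $\tilde p$ from any start. In the chains below this last condition holds unless $\theta$ and all failure probabilities equal one. In that case limits are to be read as limits of time averages.

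## III. One Agent with a Fixed Aspiration

An aspiration level can make an action permanent only by lying at or below every payoff the action can yield. Stability therefore depends on minimal payoffs alone.

**Definition 1:** A decision problem is **well-matched** to satisficing if the optimal action's minimal payoff is finite and exceeds that of every other action.

**Proposition 1:** Under (A1), some aspiration level makes the optimal action the only stable state if and only if the problem is well-matched.

**Sensible Behavior in Ill-Matched Problems**

When payoffs are unbounded below no action is stable, so we ask how often each is used. Let $p_{k,t}$ be the probability of using action $k$ at date $t$. The start is **neutral** if $p_{k,0}=1/m$ for every $k$. With two actions, put $\delta=1-\theta f_1-\theta f_2$.

**Proposition 2:** Suppose $m=2$, (A1) holds and the start is neutral.

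- **(i)** If $f_1<f_2$, then $p_{1,t}>p_{2,t}$ for all $t\ge1$.
- **(ii)** For either action $i$ and all $t\ge1$, $\partial p_{i,t}/\partial f_i\le0$. With $j$ the other action, equality holds exactly when $\theta=f_i=1$ and one of the following is true: $t=2$; $f_j=0$ and $t\ge2$; $f_j=1$ and $t$ is even.
- **(iii)** Let $f_1<f_2$. If $\delta>0$, then $p_{1,t}$ is strictly increasing in $t$. If $\delta<0$, then $p_{1,2t}<p_{1,2t+2}<p_{1,2t+1}$ for all $t\ge0$.

The difficulty is oscillation. If $\theta=1$, $f_1=0.8$ and $f_2=0.9$, then $p_{1,t}$ runs $0.5,\ 0.55,\ 0.515,\ 0.5395,\ldots$. Each period multiplies the distance from the limit by the negative number $\delta$, which obstructs a direct induction. Two periods multiply it by $\delta^2$, and the obstruction disappears.

With more actions we must say where search leads. Let $q_{k,l}$ be the probability that a search from $k$ ends at $l$.

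**(A2):** The $q_{k,l}$ are constant over time, and every action can be reached from every other by a sequence of searches.

**(A3):** Search is unbiased: $q_{k,l}$ depends only on $l-k \pmod m$.

**Proposition 3:** Suppose (A1)-(A3) hold and every $f_k>0$. Then, from any start, the limiting probabilities have these properties.

- **(i)** $\tilde p_k=(1/f_k)\big/\sum_j(1/f_j)$. In particular, $\tilde p_k>\tilde p_l$ if and only if $f_k<f_l$.
- **(ii)** $\partial\tilde p_k/\partial f_k<0$.

Search is **blind** if $q_{k,l}=1/(m-1)$ for all $l\ne k$. The ordering then holds at finite dates too.

**Proposition 4:** Suppose (A1) holds, the start is neutral and search is blind. If $f_k<f_l$, then $p_{k,t}>p_{l,t}$ for all $t\ge1$.

BKS also require $\theta f_j<(m-1)/m$ for every $j$, and they ask whether Proposition 2 extends beyond two actions. Proposition 4 answers this for part (i) under blind search.

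## IV. An Agent Whose Environment Switches

Suppose there are two arms, L and R, and two environments. L is the better arm in E1, and R is the better arm in E2. In both environments the better arm fails with probability $f_1$ and the worse with probability $f_2$, where $0<f_1<f_2<1$. This covers the case in BKS, where payoffs are normal and differ by a constant. Each period the environment switches with probability $s\in(0,1)$, independently of everything else.

**Proposition 5:** In this setting, under (A1), there is a unique limiting distribution.

- **(i)** $\partial\tilde p_{L,E1}/\partial s<0$ and $\partial\tilde p_{R,E2}/\partial s<0$.
- **(ii)** If $s=\frac12$, then $\tilde p_{L,E1}+\tilde p_{R,E2}=\frac12$.

We need only track whether the agent holds the currently better arm. A change of environment reverses that status, so we are nearly back in Proposition 2.

## V. Aspirations That Adapt

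Now let the agent apply (A1) with her current aspiration $a_t$, which may respond to experience for a finite time.

**(A4):** There is a fixed date $T$ after which $a_t$ equals a finite value $a$. This value may depend on the history through $T$.

**Proposition 6:** Suppose the agent satisfices in this way and (A2)-(A4) hold. Suppose payoffs are unbounded below and each action $k<m$ first-order stochastically dominates action $k+1$. Then with probability one every action, including each suboptimal one, is used infinitely often. Moreover, $\tilde p_1\ge\cdots\ge\tilde p_m$.

BKS do not list (A2) and (A3) here, but their proof invokes Proposition 3, which assumes both.

## VI. Several Agents with Fixed Aspirations

Partition the states into nonempty sets $G$ (good) and $B$ (bad), and put $\ell^i_G=\min_{x\in G}\ell^i_x$.

**Definition 2:** The game is **well-matched** for $G$ if every $\ell^i_G$ is finite and each $x\in B$ has an agent $i$ with $\ell^i_x<\ell^i_G$.

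**Proposition 1′:** Under (A1), some vector of aspirations makes $G$ exactly the set of stable states if and only if the game is well-matched for $G$.

**Proposition 7:** Suppose $n>1$ and payoffs are deterministic.

- **(1)** The game is well-matched for some $G$ consisting only of Pareto optimal states.
- **(2)** If it is well-matched for $G$, then $G$ contains a Pareto optimal state, and it contains every state that is Pareto superior to one of its members.
- **(3)** If the game is generic and some Pareto optimal state is not a Nash equilibrium, then the set in (1) can be chosen to contain no Nash equilibrium.

Finally, consider 2x2 games with actions $C$ and $D$ and *asynchronous adjustment*. Each period an independent fair coin selects one player, who applies (A1) while the other stays put.

**Proposition 8:** Suppose $n=m=2$, adjustment is asynchronous with a common $\theta$, and all failure probabilities are positive.

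- **(i)** For any aspirations, $\partial\tilde p_x/\partial f^i_x<0$ for every state $x$ and player $i$.
- **(ii)** Suppose the game is symmetric, the players share an aspiration level, and each player's two payoff distributions against a given action are ranked by strict dominance. Then in the limit every pure Nash outcome is more likely than every non-Nash outcome.

The preamble of the original proposition allows arbitrary aspirations, but the original proof of (ii) equates the two players' failure probabilities. That equality must be counted as part of symmetry, for otherwise (ii) is false.

To see this, let player 1 fail with probability $0.1$ in every state. Let player 2 fail with probability $0.2$ at $CD$ and $0.4$ elsewhere. Substitution in the balance equations gives
$$(\tilde p_{CC},\tilde p_{CD},\tilde p_{DC},\tilde p_{DD})=(11,20,15,16)/62 .$$
Perturb the failure probabilities slightly so that
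$$f^1_{DC}<f^1_{CC}<f^1_{DD}<f^1_{CD},\qquad f^2_{CD}<f^2_{CC}<f^2_{DD}<f^2_{DC}.$$
Every entry in the first list is below every entry in the second. So the lists are the values, at two aspirations $a^1<a^2$, of four smooth, strictly ranked distribution functions with full support. These define a symmetric prisoner's dilemma whose only equilibrium is $DD$. By continuity, $CD$ remains more likely than $DD$.

## VII. Conclusion

The performance profile of satisficing rests on three elementary observations. Stability is a threshold condition on minimal payoffs. Oscillation can be handled by taking periods in pairs. Long-run probabilities can be compared through flows and return times, without solving a general system of equations.

We have not extended parts (ii) and (iii) of Proposition 2 beyond two actions.

## Appendix

**Proof of Propositions 1 and 1′**

Compare vectors coordinatewise. A state $x$ is stable exactly when no agent can fail there, so the set of stable states is
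$$S(a)=\{x: a\le\ell_x\}.$$
This set contains $G$ if and only if $a\le\ell_G$, and it shrinks as $a$ rises. Hence $S(a)=G$ for some real vector $a$ if and only if $\ell_G$ is finite and $S(\ell_G)=G$. That is Definition 2. Proposition 1 is the case in which $n=1$ and $G$ consists of the optimal action. (We used only that a failure leads to a change of action with positive probability, so $\theta$ could vary over time.) QED.

**Proof of Proposition 2**

Put $u=1-\theta f_1$, $v=1-\theta f_2$ and $d_t=p_{1,t}-p_{2,t}=2p_{1,t}-1$. Then $\delta=u+v-1$ and $d_0=0$. From $p_{1,t+1}=up_{1,t}+(1-v)p_{2,t}$ we get
$$d_{t+1}=\delta d_t+(u-v). \tag{1}$$
Applying this twice,
$$d_{t+2}=\delta^2d_t+(u^2-v^2). \tag{2}$$

**(i)** Since $d_0=0$ and $d_1=u-v$, equation (2) shows that $d_t$ has the sign of $u-v$ for every $t\ge1$.

**(ii)** Take $i=1$; we assume no ordering of $u$ and $v$, so this loses nothing. Let a prime denote $\partial/\partial u$, so that $\partial p_{1,t}/\partial f_1=-\theta d_t'/2$. We have $d_0'=0$, $d_1'=1$ and, by (2),
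$$d'_{t+2}=\delta^2d'_t+2K_t,\qquad\text{where } K_t=u+\delta d_t .$$
By (1) and the definition of $\delta$,
$$K_t=v+d_{t+1}=2up_{1,t}-(1-v)d_t .$$
The sign found in (i) makes the first expression nonnegative if $u\ge v$, and the second nonnegative if $u<v$. So $K_t\ge0$, and $d_t'\ge0$ by induction.

It remains to list the cases of equality. If $u>0$, the same expressions give $K_t>0$, because $p_{1,t}\ge u^t/2$. Then $d'_t>0$ for all $t\ge1$. If $u=0$, i.e., $\theta=f_1=1$, the recursion reads
$$d'_{t+2}=f_2^2\,d'_t+2f_2|d_t|,$$
and for $t\ge1$ we have $d_t=0$ only when $f_2=1$. So among dates $t\ge1$, $d'_t$ vanishes at all $t\ge2$ if $f_2=0$, at the even dates if $f_2=1$, and only at $t=2$ otherwise.

**(iii)** By (1), $d_{t+1}-d_t=\delta^t(u-v)$, and hence $d_{t+2}-d_t=\delta^t(u^2-v^2)$. Since $u>v\ge0$, both differences have the sign of $\delta^t$. QED.

**Proof of Proposition 3**

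The chain is irreducible by (A2). Stationarity says that at each $k$ the searches that start there balance those that end there:
$$\tilde p_kf_k=\sum_j\tilde p_jf_j\,q_{j,k}.$$
By (A3) each column of $(q_{j,k})$ rearranges a row, and so sums to one. The equations therefore hold when $\tilde p_kf_k$ is constant in $k$, which gives (i). Then $1/\tilde p_k=1+f_k\sum_{j\ne k}1/f_j$, which gives (ii). QED.

**Proof of Proposition 4**

Put $r_j=\theta f_j/(m-1)$ and $\lambda_j=1-mr_j$. Blind search gives
$$p_{k,t+1}=\lambda_kp_{k,t}+\sum_jr_jp_{j,t},$$
and likewise for $l$, with the same sum. Let $\Delta_t=p_{k,t}-p_{l,t}$ and $\varepsilon=\lambda_k-\lambda_l>0$. Subtracting,
$$\Delta_{t+1}=\lambda_k\Delta_t+\varepsilon p_{l,t}=\lambda_l\Delta_t+\varepsilon p_{k,t}.$$
Thus $\Delta_0=0$ and $\Delta_1=\varepsilon/m>0$. If $\lambda_k>0$, the first expression completes the induction; this is the argument of BKS.

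If $\lambda_k\le0$, then $\lambda_k\lambda_l\ge0$. Substituting the second expression into the first,
$$\Delta_{t+2}=\lambda_k\lambda_l\Delta_t+\varepsilon\,(p_{l,t+1}+\lambda_kp_{k,t}).$$
Arrivals from $k$ alone give $p_{l,t+1}\ge r_kp_{k,t}$. So the term in parentheses is at least $(1-\theta f_k)p_{k,t}\ge(1-\theta f_k)^{t+1}/m$. This is positive because $f_k<f_l\le1$, and induction again gives the result. QED.

**Proof of Proposition 5**

All transition probabilities are positive, so the limiting distribution is unique. Exchanging both the arms and the environments leaves the chain unchanged. Hence $\tilde p_{L,E1}=\tilde p_{R,E2}=(1+d)/4$, where $d$ is the limiting probability of holding the better arm minus that of holding the worse.

The agent's adjustment transforms $d$ as in (1). The possible change of environment then multiplies it by $\sigma=1-2s$. So $d=\sigma(\delta d+u-v)$, and
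$$d=\frac{\sigma(u-v)}{1-\sigma\delta},\qquad \frac{\partial d}{\partial s}=\frac{-2(u-v)}{(1-\sigma\delta)^2}<0 .$$
This proves (i). At $s=\frac12$ we have $d=0$, which proves (ii). QED.

**Proof of Proposition 6**

Condition on the history through $T$ and the final aspiration. The process is then the irreducible chain of Proposition 3, with $0<f_1\le\cdots\le f_m$. So every action recurs with probability one, and the conditional limiting probabilities are ordered as claimed. Take expectations and use bounded convergence. QED.

**Proof of Proposition 7**

Here $\ell_x$ is the payoff vector at $x$. By the proof of Proposition 1′, the game is well-matched exactly for those sets $S(a)$ that are nonempty and omit some state. Such a set is closed under Pareto improvements, so a member with the largest total payoff is Pareto optimal. This is (2).

If $x$ is Pareto optimal, $S(\ell_x)$ consists of the states with the same payoff vector as $x$. It omits some state because best responses are unique. This is (1). In a generic game $S(\ell_x)=\{x\}$, and choosing $x$ to be non-Nash gives (3). QED.

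**Proof of Proposition 8**

The active player is drawn afresh each period, so the four action-vectors themselves form a Markov chain. Let $x^i$ be the neighbor of $x$ obtained by switching player $i$'s action. The chain moves from $x$ to $x^i$ with probability $P(x,x^i)=\theta f^i_x/2>0$ and otherwise stays. It is therefore irreducible.

**(i)** Fix $x$, and let $H(y)$ be the mean time to reach $x$ from $y$, with $H(x)=0$. For $y\ne x$, conditioning on the first step gives $1+\sum_zP(y,z)H(z)-H(y)=0$. Average the left side over *all* states $y$ with weights $\tilde p_y$. By stationarity the average is one, and only $y=x$ contributes. This gives Kac's identity:
$$\frac1{\tilde p_x}=1+\frac\theta2\Big(f^1_xH(x^1)+f^2_xH(x^2)\Big).$$
The time taken to reach $x$ does not depend on what happens at $x$. So $H(x^1)$ and $H(x^2)$ are positive and do not depend on $f^1_x$ or $f^2_x$. Part (i) follows.

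**(ii)** By symmetry we may write $f_{kl}=f^1_{kl}=f^2_{lk}$. Define weights
$$w_{CC}=\frac{f_{DC}}{f_{CC}},\qquad w_{CD}=w_{DC}=1,\qquad w_{DD}=\frac{f_{CD}}{f_{DD}}.$$
These satisfy
$$w_xf^i_x=w_{x^i}f^i_{x^i}\qquad\text{for all } x \text{ and } i.$$
Indeed, both sides equal $f_{DC}$ if the other player uses $C$, and $f_{CD}$ if she uses $D$. The flows between any two neighbors thus balance, so $\tilde p$ is proportional to $w$.

The same equation shows that a unilateral switch lowers the switcher's failure probability exactly when it leads to a likelier state. By strict dominance, a Nash outcome $x$ is therefore strictly likelier than both its neighbors. Likewise, a non-Nash outcome $y$ has a strictly likelier neighbor $z$. If $y$ is a neighbor of $x$, we are done. Otherwise $y$ is diagonally opposite $x$, so $z$ is a neighbor of $x$, and $\tilde p_y<\tilde p_z<\tilde p_x$. QED.

## References

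Artinger, Florian, Gerd Gigerenzer, and Perke Jacobs. 2022. "Satisficing: Integrating Two Traditions." *Journal of Economic Literature*, 60, 598-635.

Bendor, Jonathan, Sunil Kumar, and David Siegel. 2009. "Satisficing: A 'Pretty Good' Heuristic." *The B.E. Journal of Theoretical Economics*, 9(1) (Advances), Article 9.

Diaconis, Persi, and Rick Durrett. 2001. "Chutes and Ladders in Markov Chains." *Journal of Theoretical Probability*, 14, 899-926.

Du, Jinming, Bin Wu, Philipp Altrock, and Long Wang. 2014. "Aspiration Dynamics of Multi-player Games in Finite Populations." arXiv:1402.5270.

Hoel, David, and Milton Sobel. 1972. "Comparisons of Sequential Procedures for Selecting the Best Binomial Population." In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*. Berkeley: University of California Press.

Kac, Mark. 1947. "On the Notion of Recurrence in Discrete Stochastic Processes." *Bulletin of the American Mathematical Society*, 53, 1002-10.

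Norris, James. 1997. *Markov Chains*. Cambridge: Cambridge University Press.

Robbins, Herbert. 1952. "Some Aspects of the Sequential Design of Experiments." *Bulletin of the American Mathematical Society*, 58, 527-35.

Simon, Herbert. 1955. "A Behavioral Model of Rational Choice." *Quarterly Journal of Economics*, 69, 99-118.

Simon, Herbert. 1956. "Rational Choice and the Structure of the Environment." *Psychological Review*, 63, 129-38.

Whitmeyer, Mark. 2019. "A Simple Proof of the Monotonicity of the Invariant Distribution for a Discrete Markov Chain." arXiv:1905.02830.
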